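\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}
\title{Low-rank Matrix Recovery with Optimal Noise Amplification up to the Sharp Restricted Isometry Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nuclear norm minimization recovers matrices of rank $r$ from $b=\A X+z$ under the sharp condition $\delta_{tr}<t/(4-t)$, $0<t<4/3$. The known error bounds amplify the noise by $1/\gamma$, where $\gamma$ is the relative gap between $\delta_{tr}$ and the threshold. For $tr\geq3$ we give an algorithm that amplifies the noise by only $O(1/\sqrt\gamma)$. Its cost is polynomial in the dimensions and $1/\gamma$, and it does not need the noise level. For each individual map satisfying the condition, its worst-case error on matrices of rank $r$ is within a constant factor of that of the best decoder, efficient or not. This remains true at the threshold itself, whenever recovery is possible. We also prove that nuclear norm minimization cannot improve on the order $1/\gamma$, however it is tuned. Approximately low-rank matrices and Gaussian noise are treated as well.
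\end{abstract}

\section{Introduction}\label{sec.1}

\IEEEPARstart{L}{et} $X\in\R^{m\times n}$ be an unknown matrix that is close to a matrix of rank $r$. We observe $b=\A X+z$, where $\A:\R^{m\times n}\to\R^q$ is a known linear map and $z$ is noise. The natural estimate of $X$ solves
\begin{equation}\label{rankmin}
\min_Y\ \rank(Y)\quad\mbox{s.t.}\quad\|\A Y-b\|_2\leq\epsilon .
\end{equation}
This problem is NP-hard in general. Following Recht et al.\ \cite{RFP}, one usually solves instead
\begin{equation}\label{nnm}
\min_Y\ \|Y\|_*\quad\mbox{s.t.}\quad\|\A Y-b\|_2\leq\epsilon ,
\end{equation}
where the nuclear norm $\|Y\|_*$ is the sum of the singular values. The two problems are compared by means of the restricted isometry property (RIP).

\begin{definition}
The restricted isometry constant $\delta_k$ of $\A$ is the least $\delta\geq0$ such that
\[
(1-\delta)\|U\|_F^2\leq\|\A U\|_2^2\leq(1+\delta)\|U\|_F^2\qquad\mbox{whenever }\rank(U)\leq k .
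\]
\end{definition}

Early recovery conditions for (\ref{nnm}) include $\delta_{5r}<1/10$ \cite{RFP}, $\delta_{4r}<\sqrt2-1$ \cite{CP} and $\delta_r<1/3$ \cite{CZ13}. Cai and Zhang \cite{CZ14} found the sharp condition $\delta_{tr}<\sqrt{(t-1)/t}$ for $t\geq4/3$. For $0<t<4/3$ they conjectured the condition $\delta_{tr}<t/(4-t)$, which Zhang and Li \cite{ZL} proved. Huang, Wang, Zhang and Wang \cite{HWZW} gave error bounds for matrices under this condition, and R.~Y.~Zhang \cite{RYZ} recently reached both thresholds for the matrix LASSO.

No decoder can pass the threshold $t/(4-t)$, since two matrices of rank $r$ may then have the same measurements. We ask instead how accurate an efficient decoder can be up to the threshold. Put
\begin{equation}\label{gap}
\gamma=1-\frac{4-t}{t}\,\delta_{tr},\qquad
\alpha=\min\big\{\|\A U\|_2^2:\ \rank(U)\leq2r,\ \|U\|_F=1\big\}.
\end{equation}
Then $\alpha\geq\gamma$, and equality can occur. If $\rank(X)\leq r$ and $\|z\|_2\leq\epsilon$, the intractable problem (\ref{rankmin}) has error at most $2\epsilon/\sqrt\alpha\leq2\epsilon/\sqrt\gamma$. The bound of \cite{HWZW} for (\ref{nnm}) has order $\epsilon/\gamma$.

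We show that this loss is a real defect of nuclear norm minimization, and we remove it. Our algorithm produces $\hat X$ with
\[
\|\hat X-X\|_F\leq C\left(\frac{\|z\|_2}{\sqrt\alpha}+\frac{\|X-X^{(r)}\|_*}{\alpha\sqrt r}\right)
\]
for all $X$ and $z$, where $X^{(r)}$ is a best approximation of rank $r$. The constant $C$ is uniform as long as $t$ stays away from $4/3$. No decoder can improve the power of $\alpha$ in either term. To our knowledge, no efficient decoder was known to attain the order $1/\sqrt\gamma$. An analogous square-root improvement, for robust mean estimation near the breakdown point, was obtained by Chen, Sridharan and Steurer \cite{CSS} through sums of squares. Our method is different.

The proof has two main parts. First, for $t<4/3$ the averaging over subsets used in \cite{ZL,HWZW} has slack, even at the threshold. This slack forces every troublesome error matrix to have about $2r$ nearly equal singular values. Second, for such errors the gradient of $\log\det(Y^\top Y+s^2I)$, with $s$ near that common value, yields a direction toward $X$ in which the noise enters only to second order. The log-det function is a classical surrogate for the rank \cite{FHB,MF}. We combine it with the square-root LASSO objective \cite{BCW}, whose use at unknown noise levels under a null space property is taken from \cite{PJ}.

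Section \ref{sec.2} contains the lemmas and Section \ref{sec.3} the main results. The algorithm is described in Section \ref{sec.4}, the main results are proved in Section \ref{sec.5}, and Section \ref{sec.6} concludes.

\section{Preliminaries}\label{sec.2}

We take $r\leq m\leq n$. The singular values $\sigma_1(U)\geq\sigma_2(U)\geq\cdots$ are continued by zeros, and $\|U\|=\sigma_1(U)$. The sum of the first $j$ terms of a fixed singular value decomposition (SVD) of $U$ is $U^{(j)}$, and
\[
U^{(j)}_c=U-U^{(j)},\qquad J(U)=\|U^{(2r)}_c\|_* .
\]
We use von Neumann's trace inequality and Mirsky's inequalities $\|\sigma(U)-\sigma(V)\|_1\leq\|U-V\|_*$ and $\|\sigma(U)-\sigma(V)\|_2\leq\|U-V\|_F$; see \cite{Bhatia}.

Fix $t_0<4/3$. Our standing assumption is
\begin{equation}\label{hyp}
k=tr\mbox{ is an integer},\qquad k\geq3,\qquad t\leq t_0,\qquad\delta_k\leq\frac{t}{4-t}.
\end{equation}
In particular $r\geq3$. The letters $c$ and $C$ denote positive constants that depend only on $t_0$. Unless numbered, they may change from line to line. Set
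\[
\theta=\frac t2,\qquad\beta=\frac4{4-t},\qquad\cH=I-\beta^{-1}\A^*\A,\qquad H(U,V)=\ip{U}{\cH V},\qquad H(U)=H(U,U).
\]
Then (\ref{hyp}) says that
\begin{equation}\label{Hrip}
0\leq H(U)\leq\theta\|U\|_F^2\qquad\mbox{whenever }\rank(U)\leq k .
\end{equation}

The first lemma is a probabilistic form of the counting identities in \cite{ZL}.

\begin{lemma}\label{le.sample}
Let $B$ be a quadratic form and $U=U_1+\cdots+U_N$ with $N\geq2$. Let $S$ be a uniformly random subset of $\{1,\ldots,N\}$ of size $pN$, and put $U_S=\sum_{i\in S}U_i$. For every fixed $V$,
\[
\E B(V+U_S)=B(V+pU)+\frac{p(1-p)}{N-1}\sum_{i<j}B(U_i-U_j).
\]
\end{lemma}

\begin{proof}
The indicators of the events $i\in S$ have mean $p$, variance $p(1-p)$ and pairwise covariance $-p(1-p)/(N-1)$.
\end{proof}

The next estimates are standard; compare \cite[Lemma 4.1]{CZ13}.

\begin{lemma}\label{le.basic}
We have $\gamma\leq\alpha\leq2$, and $\|\A U\|_2\leq\sqrt2\|U\|_F$ if $\rank(U)\leq2r$. For every $U$,
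\begin{equation}\label{Abound}
\|\A U\|_2\leq\sqrt2\|U\|_F+\|U\|_*/\sqrt r,\qquad\|\A U\|_2^2\leq(2m/r)\|U\|_F^2 .
\end{equation}
Moreover, $U^{(3r)}_c$ is a sum of matrices of rank at most $r$ whose Frobenius norms add up to at most $J(U)/\sqrt r$.
\end{lemma}

\begin{proof}
Let $\rank(U)\leq2r$. Apply Lemma \ref{le.sample} to the SVD of $U$ with $N=2r$, $p=\theta$, $V=0$ and $B=\|\A\cdot\|_2^2-\|\cdot\|_F^2$. This gives $\theta^2|B(U)|\leq\theta(2-\theta)\delta_k\|U\|_F^2$, that is, $|B(U)|\leq(1-\gamma)\|U\|_F^2$. The first sentence follows.

For the rest, cut the SVD into consecutive blocks of length $\ell$. The Frobenius norm of each block is at most $\ell^{-1/2}$ times the nuclear norm of the preceding one. The choice $\ell=2r$, for which there are $\lceil m/2r\rceil\leq m/r$ blocks, gives (\ref{Abound}). The choice $\ell=r$ gives the last claim.
\end{proof}

We need the sparse representation of a polytope from \cite{CZ14}, together with a variance bound. The proof is the pivotal rounding of Deville and Till\'e \cite{DT}.

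\begin{lemma}\label{le.round}
Let $\ell\geq1$ be an integer, $\|R\|\leq s$ and $\|R\|_*\leq\ell s$. There is a finitely valued random linear combination $\tilde R$ of the SVD terms of $R$ such that $\rank(\tilde R)\leq\ell$, $\E\tilde R=R$, and
\[
\E\|\tilde R\|_F^2\leq s\|R\|_*,\qquad0\leq\E H(\tilde R-R)\leq\theta\big(s\|R\|_*-\|R\|_F^2\big).
\]
In particular, $|H(V)|\leq\theta\|V\|_*^2$ for every $V$.
\end{lemma}

\begin{proof}
Start with the coefficients $\sigma_i(R)$. While two coefficients lie in $(0,s)$, add a random amount to one and subtract it from the other. The amount takes the two extreme values that keep both in $[0,s]$, with probabilities that make its mean zero. Each step moves a coefficient to $0$ or $s$, so the process stops with at most one coefficient in $(0,s)$. The sum is preserved, so $\rank(\tilde R)\leq\ell$ and $\|\tilde R\|_F^2\leq s\|R\|_*$.

The increments are martingale differences of rank at most two. Applying (\ref{Hrip}) to each gives $0\leq\E H(\tilde R-R)\leq\theta\,\E\|\tilde R-R\|_F^2$, as required. For the last claim take $\ell=1$ and $s=\|V\|_*$, and write $H(V)=\E H(\tilde V)-\E H(\tilde V-V)$.
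\end{proof}

The following lemma expresses the slack mentioned in the introduction. The case $\xi=1/2$, $V=0$ would be enough to obtain the known threshold. We need $\xi>1/2$ and an arbitrary $V$.

\begin{lemma}\label{le.core}
There are $c_0>0$ and a number $\xi\in[\frac12+c_0,1]$ with the following property. If $P,Q$ have rank at most $r$, $P^\top Q=0$, $PQ^\top=0$ and $D=P-Q$, then for every $V$,
\begin{equation}\label{core}
H(P+Q+\xi D)-H(\xi D+V)\leq(1+\xi)\|P\|_F^2+(1-\xi)\|Q\|_F^2+C\|V\|_*^2/r .
\end{equation}
\end{lemma}

\begin{proof}
Write the SVDs as $P=\sum_{i\leq r}P_i$ and $Q=\sum_{i\leq r}Q_i$, and put
\[
\Gamma_+=\frac1{r-1}\sum_{i<j}H(P_i-P_j),\qquad\Gamma_-=\frac1{r-1}\sum_{i<j}H(Q_i-Q_j),\qquad g_\pm(x)=2(1\pm x)-t(1\pm2x).
\]
By (\ref{Hrip}), $\Gamma_\pm\geq0$. Let $a$ be an integer with $k/2\leq a\leq\min\{k,r\}$, and let $x=2a/k-1$. Independently sample $a$ terms of $P$ and $k-a$ terms of $Q$. The sampling fractions are $\theta(1\pm x)$. Apply the upper bound in (\ref{Hrip}) to the sum of the sampled terms, use Lemma \ref{le.sample}, and divide by $\theta^2$. This gives
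\begin{equation}\label{up}
H(P+Q+xD)+\sum_\pm\Big(\frac{g_\pm(x)}t-x^2\Big)\Gamma_\pm\leq(1+x)\|P\|_F^2+(1-x)\|Q\|_F^2 .
\end{equation}
Next sample $d_+$ terms of $P$ and $d_-$ terms of $-Q$, where $1\leq d_\pm\leq r$, and rescale the samples to have means $P$ and $-Q$. If $d_++d_-+\rank(V')\leq k$, the lower bound in (\ref{Hrip}) gives
\begin{equation}\label{low}
H(D+V')+\sum_\pm\Big(\frac{k}{td_\pm}-1\Big)\Gamma_\pm\geq0 .
\end{equation}
Note that $g_+(1/2)=3-2t\geq3-2t_0>1/3$ and $g_-(1/2)=1$.

\emph{Large $k$.} By continuity, there are $c'>0$ and a nondegenerate closed interval in $(1/2,1)$, both depending only on $t_0$, on which
\[
0<\frac{x^2}{g_+(x)}\leq\frac34-4c',\qquad0<\frac{x^2}{g_-(x)}\leq\frac14+c',\qquad\theta(1+x)\leq1
\]
for all $t\leq t_0$. For $k\geq k_0(t_0)$, choose $a$ so that $\xi=2a/k-1$ lies in this interval. Put $d_\pm=\lceil k\xi^2/g_\pm(\xi)\rceil$ and $\ell=\lceil c'k\rceil$. Then $a,d_\pm\leq r$, and $d_++d_-+2\ell\leq k$ if $k_0\geq4/c'$.

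Round $R=V^{(\ell)}_c$ by Lemma \ref{le.round} with $s=\|V\|_*/\ell$. Apply (\ref{low}) to $V'=(V^{(\ell)}+\tilde R)/\xi$, multiply by $\xi^2$ and take expectations:
\[
H(\xi D+V)+\frac\theta\ell\|V\|_*^2+\sum_\pm\Big(\frac{g_\pm(\xi)}t-\xi^2\Big)\Gamma_\pm\geq0 .
\]
Subtracting this from (\ref{up}) proves (\ref{core}), because $\theta/\ell\leq1/(2c'r)$.

\emph{The cases $3\leq k<k_0$.} Constants may now depend on $k$. For $\xi\in[\frac12,\frac12+\frac1{2k}]$, let $a$ be random with values $\lfloor3k/4\rfloor$ and $\lfloor3k/4\rfloor+1$, chosen so that $\E x=\xi$. Both values are admissible, since $3k/4<r$. Let $v=v(\xi)=\E x^2$. If $i\in\{0,1,2,3\}$ is the residue of $k$ modulo $4$, then $v(1/2)=(k^2+i(4-i))/(4k^2)$. We choose $d_\pm$ with $d_++d_-=k$ and
\begin{equation}\label{strict}
v(1/2)\,\E[k/d_\pm]<g_\pm(1/2),
\end{equation}
with a margin that depends only on $k$.

For $k=3$, take $(d_+,d_-)=(1,2)$ or $(2,1)$ with equal probability. The left side of (\ref{strict}) is $3/4$, and the right side is at least $1$ because $t\leq1$.

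For $k\geq4$, take $d_-=(k+4-i)/4$. The inequality for $d_-$ reduces to $i<k$. For $d_+$, put $i'=i$ if $i\geq1$ and $i'=4$ if $i=0$. Then $4r\geq3k+i'$, so $3-2t\geq(k+3i')/(3k+i')$. It suffices to check that
\[
k(3k+i-4)(k+3i')-\big(k^2+i(4-i)\big)(3k+i')>0 .
\]
For $i=0,1,2,3$ the left side is, respectively,
\[
28k^2-48k,\qquad5k^2-18k-3,\qquad14k^2-24k-8,\qquad23k^2-18k-9 .
\]
All four are positive for $k\geq4$. This proves (\ref{strict}).

Since $v$ is continuous and $|g_\pm'|\leq2$, there are $\xi>1/2$ and $\omega\in(0,1)$, depending only on $k$, such that
\[
v\big((1-\omega)\E[k/d_\pm]+\omega k\big)\leq g_\pm(\xi).
\]
Let $\tilde V$ be the rounding of $V$ with $\ell=1$ and $s=\|V\|_*$. Take (\ref{low}) with the above $d_\pm$ and $V'=0$, with weight $v(1-\omega)$. Add (\ref{low}) with $d_+=d_-=1$ and $V'=\xi\tilde V/(v\omega)$, with weight $v\omega$; this is allowed because $k\geq3$. In expectation,
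\[
vH(D)+2\xi H(D,V)+C\theta\|V\|_*^2+\sum_\pm\Big(\frac{g_\pm(\xi)}t-v\Big)\Gamma_\pm\geq0 .
\]
The expectation of (\ref{up}) is
\[
H(P+Q+\xi D)+(v-\xi^2)H(D)+\sum_\pm\Big(\frac{g_\pm(\xi)}t-v\Big)\Gamma_\pm\leq(1+\xi)\|P\|_F^2+(1-\xi)\|Q\|_F^2 .
\]
Subtract, and use $|H(V)|\leq\theta\|V\|_*^2$ and $\theta\leq k_0/(2r)$. This gives (\ref{core}).
\end{proof}

A first consequence is a strengthened null space property whose constants do not involve $\gamma$.

\begin{lemma}\label{le.nsp}
Let $c_1=c_0/3$. For all $X$ and $Z$,
\begin{align}
\|Z^{(r)}\|_*+c_1J(Z)&\leq\|Z^{(r)}_c\|_*+12\sqrt r\|\A Z\|_2,\label{nsp}\\
\|X+Z\|_*-\|X\|_*&\geq c_1J(Z)-12\sqrt r\|\A Z\|_2-2\|X^{(r)}_c\|_* .\label{growth}
\end{align}
\end{lemma}

\begin{proof}
Write $P=Z^{(r)}$, $R=Z^{(r)}_c$, $J=J(Z)$, $\sigma_i=\sigma_i(Z)$ and $\mu=2\xi-1\geq2c_0$. Put
\[
s=\frac1r\max\{\|P\|_*,\|R\|_*\},\qquad\Delta=s\|R\|_*-\|R\|_F^2=\sum_{i>r}\sigma_i(s-\sigma_i).
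\]
We have $\|R\|\leq s$, and $\|R\|_*\leq rs$ gives $\sum_{r<i\leq2r}(s-\sigma_i)\geq J$. Hence $\Delta\geq\sigma_{2r}J+(s-\sigma_{2r})J=sJ$.

For $V=0$, the left side of (\ref{core}) equals $(2+\mu)H(P)+2H(P,Q)-\mu H(Q)$. Take $Q=\tilde R$ from Lemma \ref{le.round} with $\ell=r$. In expectation,
\[
H\big(Z,(2+\mu)P-\mu R\big)\leq(1+\xi)\|P\|_F^2+(1-\xi)s\|R\|_*+\mu\theta\Delta .
\]
Let $y=4\sqrt2\|\A Z\|_2$. Since $(2+\mu)P-\mu R=4\xi P-\mu Z$, the left side is at least
\[
(1+2\xi)\|P\|_F^2-\mu s\|R\|_*+\mu\Delta-\xi y\|P\|_F .
\]
Rearrange, divide by $\xi\leq1$, and use $1-\theta\geq1/3$. We obtain $\|P\|_F^2\leq y\|P\|_F+s(\|R\|_*-2c_1J)$. Therefore
\[
\|P\|_*\leq\sqrt r\,y+\sqrt{rs(\|R\|_*-2c_1J)}\leq\sqrt r\,y+\tfrac12(rs+\|R\|_*)-c_1J .
\]
Either possible value of $rs$ gives (\ref{nsp}), since $8\sqrt2<12$. Finally, Mirsky's inequality gives
\[
\|X+Z\|_*\geq\sum_i|\sigma_i(X)-\sigma_i|\geq\|X\|_*-2\|X^{(r)}_c\|_*+\|R\|_*-\|P\|_*,
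\]
and (\ref{growth}) follows.
\end{proof}

For $s>0$ define
\[
\Psi_s(Y)=2s^2\,Y(Y^\top Y+s^2I)^{-1}=s^2\,\nabla\log\det(Y^\top Y+s^2I).
\]
This map replaces each singular value $x$ by $2s^2x/(x^2+s^2)\leq\min\{s,2x\}$.

\begin{lemma}\label{le.psi}
For all $X$ and $Z$, the matrix $\Xi=\Psi_s(Z)-\Psi_s(X+Z)$ satisfies $\|\Xi\|\leq2s$ and $\|\Xi\|_*\leq2rs+2\|X^{(r)}_c\|_*$. Consequently, for every $W$,
\begin{equation}\label{psi}
\ip{\Xi}{W}\leq2s\|W^{(r)}\|_*+2\sigma_{r+1}(W)\|X^{(r)}_c\|_* .
\end{equation}
\end{lemma}

\begin{proof}
The first bound is clear. For the second, scale so that $s=1$. Let $\Pi_Y$ be the orthogonal projector of $\R^n\oplus\R^m$ onto the graph $\{(x,Yx)\}$. Its lower left block is $Y(I+Y^\top Y)^{-1}=\Psi_1(Y)/2$.

Suppose that $Y-Y'$ has rank one. The two graphs share a subspace of dimension $n-1$, so $\Pi_Y-\Pi_{Y'}=ww^\top-w'w'^\top$ for unit vectors $w=(x,Yx)$ and $w'$ orthogonal to that subspace. The nuclear norm of this difference is $2\sin\angle(w,w')$. The sine is the distance from $w$ to the graph of $Y'$, which is at most $\min\{1,\|Y-Y'\|\}$. An off-diagonal block of a symmetric matrix has at most half of its nuclear norm. Hence
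\[
\|\Psi_1(Y)-\Psi_1(Y')\|_*\leq2\min\{1,\|Y-Y'\|\}.
\]
Adding the SVD terms of $X$ one at a time gives $\|\Xi\|_*\leq2\sum_i\min\{s,\sigma_i(X)\}$, which proves the second bound. Finally, von Neumann's inequality gives
\[
\ip\Xi W\leq\|\Xi\|\sum_{i\leq r}\big(\sigma_i(W)-\sigma_{r+1}(W)\big)+\sigma_{r+1}(W)\|\Xi\|_*,
\]
and (\ref{psi}) follows.
\end{proof}

The next lemma is the source of the improvement. Its error term is $\eta^2$, where a first-order argument would give $\eta\|Z\|_F$.

\begin{lemma}\label{le.key}
For any $Z$ and $s>0$, put $\eta=\|\A Z\|_2+J(Z)/\sqrt r+\big|\|Z\|_F-s\sqrt{2r}\big|$. Then
\begin{equation}\label{key}
\ip{\Psi_s(Z)}{\cH Z}-2s\|(\cH Z)^{(r)}\|_*\geq c\alpha\|Z\|_F^2-C\eta^2 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a low-rank substitute for $\cH Z$.} Let $\Pi_1$ project orthogonally onto the sum of the column spaces of $Z^{(3r)}$ and $(\cH Z)^{(r)}$, and let $\Pi_2$ do the same for the row spaces. Put $\Pi U=\Pi_1U\Pi_2$ and
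\[
W=\Pi\cH Z,\qquad w_i=\sigma_i(W),\qquad E=Z-W=(I-\Pi)Z^{(3r)}_c+\beta^{-1}\Pi\A^*\A Z .
\]
Then $\rank(W)\leq4r$. Also $w_i=\sigma_i(\cH Z)$ for $i\leq r$, because $W$ is a compression of $\cH Z$ and $(\cH Z)^{(r)}$ is a compression of $W$. Split the SVD as $W=P+Q+V$, with $P=W^{(r)}$ and $V=W^{(2r)}_c$.

The matrix $B=\Pi\A^*\A Z$ has rank at most $4r$, so $\|B\|_F^2=\ip{\A B}{\A Z}\leq2\eta\|B\|_F$. Lemma \ref{le.basic} and Mirsky's inequality now give
\begin{equation}\label{small}
\|E\|_F+\frac{\|E\|_*}{\sqrt r}+\frac{\|V\|_*}{\sqrt r}+\|\A W\|_2\leq C\eta .
\end{equation}
Since $\ip EW=\ip{Z-\cH Z}{W}=\beta^{-1}\ip{\A Z}{\A W}$, we also have
\begin{equation}\label{energy}
\big|\|Z\|_F^2-\|W\|_F^2\big|\leq C\eta^2 .
\end{equation}

\emph{Step 2: the singular values of $W$ are nearly flat.} Let $U=P+Q+\xi(P-Q)$, so that $U-Z=\xi(P-Q)-V-E$. Lemma \ref{le.core} and (\ref{small}) give
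\[
2H(U,Z)-H(Z)=H(U)-H(U-Z)\leq\ip UW+C\eta^2 .
\]
Here $H(U,Z)=\ip UW$, because $\Pi U=U$. Also $H(Z)\leq\|Z\|_F^2\leq\|W\|_F^2+C\eta^2$. Thus $\ip UW\leq\|W\|_F^2+C\eta^2$, that is,
\begin{equation}\label{quad}
\xi\big(\|P\|_F^2-\|Q\|_F^2\big)\leq\|V\|_F^2+C\eta^2 .
\end{equation}
Put $s_0=w_r$, and define $d\geq0$ by
\begin{equation}\label{dd}
d^2=\sum_{i\leq2r}|w_i^2-s_0^2|+\|V\|_F^2=\|P\|_F^2-\|Q\|_F^2+\|V\|_F^2\leq3\|V\|_F^2+C\eta^2 .
\end{equation}
The vector $w$ is within Euclidean distance $d$ of the vector $\bar w$ that has $2r$ entries $s_0$ followed by zeros. Since $\|V\|_F^2\leq s_0\|V\|_*$,
\[
\big|\|W\|_F^2-2rs_0^2\big|\leq d^2\leq Cs_0\sqrt r\,\eta+C\eta^2 .
\]
It follows that $\big|\|W\|_F-s_0\sqrt{2r}\big|\leq C\eta$. With (\ref{small}) and the definition of $\eta$, this gives
\begin{equation}\label{scale}
\sqrt r\,|s-s_0|\leq C\eta .
\end{equation}

\emph{Step 3: a scalar inequality.} Let $\varphi(x,u)=2x^2u^2/(x^2+u^2)$, with $\varphi(0,0)=0$, and let
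\[
S(u)=\sum_{i\leq4r}\varphi(w_i,u)-2u\sum_{i\leq r}w_i .
\]
We claim that
\begin{equation}\label{Szero}
S(s_0)\geq c\|V\|_F^2-C\eta^2 .
\end{equation}
If $s_0=0$, then $S(s_0)=0$ and $V=0$. Otherwise put $\lambda=s_0^2/(s_0^2+w_{2r}^2)\in[1/2,1]$. Then
\begin{align*}
\varphi(w_i,s_0)-2s_0w_i&\geq-s_0^2-\lambda(w_i^2-s_0^2)&&(i\leq r),\\
\varphi(w_i,s_0)&\geq s_0^2-\lambda(s_0^2-w_i^2)&&(r<i\leq2r),\\
\varphi(w_i,s_0)&\geq2\lambda w_i^2&&(i>2r).
\end{align*}
The first two lines follow from the identities
\[
\varphi(x,u)-2ux+\frac{x^2+u^2}2=\frac{(x-u)^4}{2(x^2+u^2)},\qquad\varphi(x,u)=u^2-\frac{u^2(u^2-x^2)}{x^2+u^2},
\]
and the third from $w_i\leq w_{2r}$. Summing gives $S(s_0)\geq\lambda(2\|V\|_F^2-\|P\|_F^2+\|Q\|_F^2)$. Now (\ref{quad}) and $2-1/\xi\geq2c_0$ prove (\ref{Szero}).

\emph{Step 4: return to $s$ and $Z$.} The function $\varphi$ is homogeneous of degree two and smooth away from the origin, so its gradient is Lipschitz on $\R^2$. Moreover $\nabla\varphi(u,u)=(u,u)$ and $\nabla\varphi(0,u)=0$. Thus $S'(s_0)$ would vanish if $w$ were replaced by $\bar w$. Hence $|S'(s_0)|\leq C\sqrt r\,d$. As $S'$ is $Cr$-Lipschitz, (\ref{scale}) gives
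\begin{equation}\label{taylor1}
S(s)\geq S(s_0)-C\eta(d+\eta).
\end{equation}

Let $\chi(x)=\min\{|x|,|x-s|\}$. By Mirsky's inequality, $\|\sigma(Z)-w\|_2\leq C\eta$. Together with (\ref{scale}), this shows that the vectors $(\chi(w_i))_i$ and $(\chi(\sigma_i(Z)))_i$ have Euclidean norm at most $C(d+\eta)$. The derivative of $x\mapsto\varphi(x,s)-x^2/2$ is Lipschitz and vanishes at $0$ and $s$, so it is bounded in modulus by $C\chi(x)$. Taylor's formula for this function, the Cauchy--Schwarz inequality and (\ref{energy}) yield
\begin{equation}\label{taylor2}
\ip{\Psi_s(Z)}Z=\sum_i\varphi(\sigma_i(Z),s)\geq\sum_i\varphi(w_i,s)-C\eta(d+\eta).
\end{equation}

Next, $|2s^2x/(x^2+s^2)-x|\leq2\chi(x)$ for $x\geq0$. So $\Phi=\Psi_s(Z)-Z$ satisfies $\|\Phi\|_F\leq C(d+\eta)$ and $\|\Phi\|_*\leq\sqrt{2r}\|\Phi\|_F+2J(Z)$. By (\ref{Abound}),
\begin{equation}\label{taylor3}
|\ip{\A\Psi_s(Z)}{\A Z}|\leq\eta(\eta+\|\A\Phi\|_2)\leq C\eta(d+\eta).
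\end{equation}
By (\ref{taylor1})--(\ref{taylor3}), the left side of (\ref{key}) is at least $S(s_0)-C\eta(d+\eta)$. By (\ref{dd}), (\ref{Szero}) and Young's inequality, this is at least $c\|V\|_F^2-C\eta^2$.

Finally, $P+Q$ and $V$ have rank at most $2r$, so $\sqrt\alpha\|P+Q\|_F\leq\|\A W\|_2+\sqrt2\|V\|_F$. With (\ref{small}) and $\alpha\leq2$, this gives $\alpha\|Z\|_F^2\leq C(\|V\|_F^2+\eta^2)$, and (\ref{key}) follows.
\end{proof}

For comparison we recall the result to be improved, rewritten in terms of $\gamma$. It is not used in our proofs.

\begin{theorem}[{\cite[Theorem III.1]{HWZW}}]\label{th.old}
Let $tr\geq2$ be an integer, $t<4/3$, $\delta_{tr}<t/(4-t)$ and $\|z\|_2\leq\epsilon$. A solution $X^*$ of (\ref{nnm}) satisfies
\[
\|X^*-X\|_F\leq\frac{2\sqrt{2(1+\delta_{tr})}\max\{1,t^{-1/2}\}}{\gamma}\,\epsilon
+2\sqrt2\left(\frac14+\frac{2(1-\gamma)+\sqrt{(4-t)\gamma(1-\gamma)}}{\gamma}\right)\frac{\|X-X^{(r)}\|_*}{\sqrt r}.
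\]
\end{theorem}

\section{Main results}\label{sec.3}

The algorithm of Section \ref{sec.4} receives $\A$, $b$, $r$, $k$ and a number $\alpha_0\in(0,\alpha]$. Any positive lower bound on $\gamma$ may serve as $\alpha_0$. Its value affects the running time, but not the final error bound.

\begin{theorem}\label{th.main}
Assume (\ref{hyp}) and $\alpha>0$. For every $X$ and $z$, the iterates $Y_j$ computed from $b=\A X+z$ converge to a matrix $\hat X$ with
\begin{equation}\label{main}
\|\hat X-X\|_F\leq C\left(\frac{\|z\|_2}{\sqrt\alpha}+\frac{\|X-X^{(r)}\|_*}{\alpha\sqrt r}\right),
\end{equation}
where $C$ depends only on $t_0$. More precisely, $\|Y_j-X\|_F$ is at most the larger of $2^{1-j}\|b\|_2/\sqrt{\alpha_0}$ and the right side of (\ref{main}).

Computing $Y_j$ takes the optimal value of one convex program and at most $Cj(m/r)^2\alpha_0^{-2}$ steps. Each step uses one SVD and a bounded number of applications of $\A$ and $\A^*$.
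\end{theorem}

Since $\alpha\geq\gamma$, we obtain a direct counterpart of Theorem \ref{th.old}.

\begin{corollary}
If (\ref{hyp}) holds with $\delta_{tr}<t/(4-t)$, then
\[
\|\hat X-X\|_F\leq C\left(\frac{\|z\|_2}{\sqrt\gamma}+\frac{\|X-X^{(r)}\|_*}{\gamma\sqrt r}\right).
\]
In particular, if $r\geq3$, $\delta_r<1/3$ and $\rank(X)\leq r$, then $\|\hat X-X\|_F\leq C\|z\|_2/\sqrt{1-3\delta_r}$ with an absolute constant $C$.
\end{corollary}

\begin{remark}
The bound of \cite{CZ13} for $t=1$ has $1-3\delta_r$ in the denominator. Besides gaining the square root, (\ref{main}) uses the actual noise in place of a bound $\epsilon$ supplied to the decoder. It also holds when $\gamma=0$, provided that $\alpha>0$, which is necessary for any recovery. We have not optimized $C$, so the gain over Theorem \ref{th.old} is in the order of the error as $\gamma\to0$.
\end{remark}

For Gaussian noise we first denoise the data with the matrix LASSO.

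\begin{theorem}\label{th.gauss}
Assume (\ref{hyp}) and let $z\sim N_q(0,\sigma^2I)$ with $\sigma>0$. Let $\tilde X$ minimize $\frac12\|\A Y-b\|_2^2+\lambda\|Y\|_*$, where $\lambda=C_0\sigma\sqrt n$ and $C_0$ is a suitable constant depending only on $t_0$. With probability at least $1-e^{-rn}$,
\begin{equation}\label{pred}
\|\A(\tilde X-X)\|_2\leq C\big(\sigma\sqrt{rn}+\|X-X^{(r)}\|_*/\sqrt r\big).
\end{equation}
If $\alpha>0$, then on the same event the algorithm applied to the data $\A\tilde X$ gives
\begin{equation}\label{gauss}
\|\hat X-X\|_F\leq C\left(\sigma\sqrt{\frac{rn}\alpha}+\frac{\|X-X^{(r)}\|_*}{\alpha\sqrt r}\right).
\end{equation}
\end{theorem}

\begin{remark}
For fixed $t$ and $\rank(X)\leq r$, the Dantzig selector bound of \cite{HWZW} has order $\gamma^{-1}\sqrt r\|\A^*z\|$. The LASSO bounds of \cite{RYZ} have order $\gamma^{-2}\sqrt r\|\A^*z\|$ for prediction and $\gamma^{-3}\sqrt r\|\A^*z\|$ for estimation. For Gaussian noise, $\|\A^*z\|$ has order $\sigma\sqrt n$. Theorem \ref{th.gauss} removes $\gamma$ from the prediction bound and leaves at most $\gamma^{-1/2}$ in the estimation bound.
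\end{remark}

The last theorem shows that both terms of (\ref{main}) have the best order, and that (\ref{nnm}) does not satisfy such a bound.

\begin{theorem}\label{th.sharp}
(i) Let $\A$ be any map with $\alpha>0$, and let $\epsilon>0$. For every decoder there are $X$ of rank at most $r$ and $z$ with $\|z\|_2=\epsilon$ for which the error is at least $\epsilon/\sqrt\alpha$.

(ii) Let $3\leq k<4r/3$ and $1\leq j\leq r/2$ be integers, and put $N=2r+j$. There is a map $\A$ on $\R^{N\times N}$ with $\alpha=\gamma=2j/(2N-k)$ that has the following two properties.

(a) There are $X$ of rank $r$ and $z\neq0$ such that, for every $\epsilon\geq0$, every solution $X^*$ of (\ref{nnm}) satisfies
\[
\|X^*-X\|_F\geq\frac{\|z\|_2}{13\gamma}.
\]

(b) If a decoder has error at most $K\|X-X^{(r)}\|_*/\sqrt r$ for all $X$ when $z=0$, then $K\geq1/(2\gamma)$.
\end{theorem}

\begin{remark}
A minimizer of the matrix LASSO or of the square-root LASSO solves (\ref{nnm}) with $\epsilon$ equal to its own residual. So (a) also applies to these estimators, with every tuning. Letting $j/r\to0$ with $t$ fixed shows that their error can exceed that of $\hat X$ by an unbounded factor.
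\end{remark}

\begin{remark}
The second half of \cite[Theorem III.1]{HWZW} assumes only $\|\A^*z\|\leq\epsilon$. In that model the order $\sqrt r\epsilon/\gamma$ cannot be improved. Indeed, let $W$ have $2r$ singular values equal to $1$ and the rest zero. For $\delta<t/(4-t)$, take $\A^*\A=(1+\delta)I-(2\delta/k)\ip W\cdot W$. Then $\delta_k=\delta$ and $\A^*\A W=\gamma W$. Two matrices of rank $r$ that differ by $2\epsilon W/\gamma$ are both consistent with the average of their measurements.
\end{remark}

\section{Solution algorithm}\label{sec.4}

Define
\[
f(Y)=\frac{\|Y\|_*}{\sqrt r}+13\|\A Y-b\|_2,\qquad F(Y)=f(Y)-\min f .
\]
If $Y=U\Sigma V^\top$ is a reduced SVD, then
\[
G(Y)=\frac{UV^\top}{\sqrt r}+13\,\frac{\A^*(\A Y-b)}{\|\A Y-b\|_2}
\]
is a subgradient of $f$ at $Y$. The second term is omitted when $\A Y=b$. For $\rho>0$ let
\[
D_\rho(Y)=\cH\Psi_{\rho/\sqrt{2r}}(Y)+2C_2F(Y)G(Y),\qquad L=\frac{860\,C_2m}r,\qquad h=\frac{c_2\alpha_0}{2L^2}.
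\]
The constants $c_2\leq1/2$ and $C_2\geq1$ depend only on $t_0$ and are fixed in (\ref{dir1}) below.

Start with $Y_0=0$, and put $R_j=2^{1-j}\|b\|_2/\sqrt{\alpha_0}$. The matrix $Y_{j+1}$ is obtained from $Y_j$ as follows.
\begin{enumerate}
\item Set $Y=Y_j$ and $\rho=R_j$.
\item While $\rho>R_j/2$, replace $(Y,\rho)$ by $\big(Y-hD_\rho(Y),\ \rho\sqrt{1-h^2L^2}\big)$.
\item Let $Y_{j+1}$ be the projection of $Y$ onto the Frobenius ball with center $Y_j$ and radius $R_j$.
\end{enumerate}
The number $\rho$ is an upper bound on the error for as long as it exceeds the final accuracy. The algorithm does not know when this ceases to be true, but the projections make all later movement harmless.

The value $\min f$ is given by a semidefinite program. It need not be computed exactly: a lower bound with error at most $\zeta$ only replaces $\|z\|_2$ by $\|z\|_2+\zeta$ in (\ref{main}). To see this, replace $\nu$ by $\nu+\zeta$ in the proof below.

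\section{Proofs of main results}\label{sec.5}

\begin{proof}[Proof of Theorem \ref{th.main}]
Put $\tau=\|X^{(r)}_c\|_*/\sqrt r$ and $\nu=26\|z\|_2+2\tau$. For any $Y$ write $Z=Y-X$.

\emph{The direction.} We have $\|\A Y-b\|_2-\|\A X-b\|_2\geq\|\A Z\|_2-2\|z\|_2$. With (\ref{growth}), this gives
\[
\|\A Z\|_2+c_1J(Z)/\sqrt r\leq F(Y)-F(X)+\nu .
\]
Applying this first to a minimizer of $f$, and then to an arbitrary $Y$, we get
\begin{equation}\label{excess}
F(X)\leq\nu,\qquad\|\A Z\|_2+J(Z)/\sqrt r\leq(F(Y)+\nu)/c_1 .
\end{equation}
Let $s=\rho/\sqrt{2r}$. By duality and Lemma \ref{le.basic},
\[
\sqrt r\,\sigma_{r+1}(\cH Z)\leq\|(\cH Z)^{(r)}\|_F\leq\|Z\|_F+\sqrt2\|\A Z\|_2 .
\]
Combine (\ref{psi}) for $W=\cH Z$ with (\ref{key}) and (\ref{excess}). As $\cH$ is self-adjoint, there are $c_2\leq1/2$ and $C_2\geq1$, depending only on $t_0$, such that
\begin{equation}\label{dir1}
\ip{\cH\Psi_s(Y)}Z\geq c_2\alpha\|Z\|_F^2-C_2\big(F(Y)^2+\nu^2+(\rho-\|Z\|_F)^2\big)-2\tau\|Z\|_F .
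\end{equation}
By convexity, $\ip{G(Y)}Z\geq F(Y)-F(X)\geq F(Y)-\nu$. Hence $2F(Y)\ip{G(Y)}Z\geq F(Y)^2-\nu^2$, and
\begin{equation}\label{dir2}
\ip{D_\rho(Y)}Z\geq c_2\alpha\|Z\|_F^2-C_2(\rho-\|Z\|_F)^2-2C_2\nu^2-2\tau\|Z\|_F .
\end{equation}

\emph{One step.} Let $\rho_*=C_3(\nu/\sqrt\alpha+\tau/\alpha)$. Since $\alpha\leq2$, we can choose $C_3$, depending only on $t_0$, so that
\[
\rho_*\geq\nu,\qquad\rho_*\geq\frac{2(\|z\|_2+5\tau)}{\sqrt\alpha},\qquad2C_2\nu^2+2\tau\rho\leq\frac{c_2\alpha\rho^2}2\quad\mbox{for all }\rho\geq\rho_* .
\]
Suppose that $\rho>0$, $\rho\geq\rho_*$ and $x=\|Z\|_F/\rho\leq1$. By (\ref{Abound}), $f$ is $20\sqrt{m/r}$-Lipschitz and $\cH$ has operator norm at most $2m/r$. Thus $\|G(Y)\|_F\leq20\sqrt{m/r}$ and $F(Y)\leq21\sqrt{m/r}\,\rho$. By Lemma \ref{le.psi},
\[
\|\Psi_s(Y)\|_F\leq2\|Z\|_F+\sqrt{2s(2rs+2\sqrt r\,\tau)}\leq5\rho .
\]
These bounds give $\|D_\rho(Y)\|_F\leq L\rho$. Now (\ref{dir2}) yields
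\[
\frac{\|Z-hD_\rho(Y)\|_F^2}{\rho^2}\leq(1-2hc_2\alpha)x^2+2hC_2(1-x)^2+hc_2\alpha+h^2L^2 .
\]
We have $2hC_2\leq1/2\leq1-2hc_2\alpha$ and $x^2+(1-x)^2\leq1$. The right side is therefore at most $1-hc_2\alpha+h^2L^2\leq1-h^2L^2$. So a step taken with $\rho\geq\rho_*$ preserves the inequality $\|Y-X\|_F\leq\rho$.

\emph{The outer loop.} We have $\|X^{(2r)}_c\|_F\leq\tau$, and so $\|\A X^{(2r)}_c\|_2\leq3\tau$ by (\ref{Abound}). The definition of $\alpha$ gives
\[
\|Y_0-X\|_F=\|X\|_F\leq\frac{\|b\|_2+\|z\|_2+3\tau}{\sqrt\alpha}+\tau\leq\frac{R_0+\rho_*}2 .
\]
Suppose that $R_j\geq2\rho_*$ and $\|Y_j-X\|_F\leq R_j$. All steps of this round have $\rho\geq\rho_*$, so the inner loop ends within $R_{j+1}$ of $X$. The projection is onto a ball that contains $X$, so $\|Y_{j+1}-X\|_F\leq R_{j+1}$.

If there is a first index $j_*$ with $R_{j_*}<2\rho_*$, it follows that $\|Y_{j_*}-X\|_F\leq2\rho_*$. The later iterates move in total by at most $\sum_{j\geq j_*}R_j\leq4\rho_*$. In all cases
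\[
\|Y_j-X\|_F\leq\max\{R_j,6\rho_*\}.
\]
The sequence converges because $\|Y_{j+1}-Y_j\|_F\leq R_j$. Since $\alpha\leq2$, the number $6\rho_*$ is bounded by the right side of (\ref{main}). Each round has at most $\lceil(hL)^{-2}\ln4\rceil\leq C(m/r)^2\alpha_0^{-2}$ steps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.gauss}]
Let $\mathcal S=\{\A U/\|\A U\|_2:\rank(U)\leq3r,\ \A U\neq0\}$ and $\omega=\sup_{y\in\mathcal S}\ip zy$. Suprema of this kind were studied in \cite{LRZZ}. We bound $\omega$ by the classical method of counting sign patterns. Warren's theorem \cite{Warren} states that $N\geq d$ polynomials of degree at most two in $d$ real variables realize at most $(8eN/d)^d$ sign vectors in $\{\pm1\}^N$.

Take $M$ points of $\mathcal S$ at mutual distances at least $\varepsilon$, where $0<\varepsilon\leq2$. Put $d=3r(m+n)$ and $N=d+\lfloor2\pi\varepsilon^{-1}\ln M\rfloor$. A uniformly random hyperplane through the origin separates a given pair with probability at least $\varepsilon/\pi$. By the union bound, some $N$ hyperplanes give the $M$ points distinct sign vectors. If we write $U=U_1U_2^\top$ with factors having $3r$ columns, these are signs of quadratic polynomials in $d$ variables. So $u=d^{-1}\ln M$ satisfies
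\[
e^u\leq8e(1+2\pi u/\varepsilon)\leq(32\pi e/\varepsilon)e^{u/2},
\]
and $\ln M\leq2d\ln(32\pi e/\varepsilon)$. Dudley's entropy integral and Gaussian concentration \cite{Vershynin} give $\omega\leq C\sigma\sqrt{rn}$ with probability at least $1-e^{-rn}$. Choose $C_0$ so that $c_1\lambda\geq3\omega/\sqrt r$ on this event.

Let $Z=\tilde X-X$ and $\tau=\|X^{(r)}_c\|_*/\sqrt r$. The last statement of Lemma \ref{le.basic} gives
\[
\ip z{\A Z}\leq\omega\big(\|\A Z\|_2+3J(Z)/\sqrt r\big).
\]
By the optimality of $\tilde X$ and (\ref{growth}),
\[
\tfrac12\|\A Z\|_2^2\leq\ip z{\A Z}+\lambda\big(\|X\|_*-\|X+Z\|_*\big)\leq(\omega+12\sqrt r\lambda)\|\A Z\|_2+2\sqrt r\lambda\tau .
\]
This implies (\ref{pred}). Theorem \ref{th.main}, applied with the noise vector $\A Z$, gives (\ref{gauss}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.sharp}]
(i) Scale a minimizer in (\ref{gap}) and split its SVD. This gives $X_1,X_2$ of rank at most $r$ with $\|\A(X_1-X_2)\|_2=2\epsilon$ and $\|X_1-X_2\|_F=2\epsilon/\sqrt\alpha$. The data $b=\A(X_1+X_2)/2$ arise from either matrix with noise of norm $\epsilon$. Any output is at distance at least $\epsilon/\sqrt\alpha$ from one of them.

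(ii) Let $W$ be block diagonal, with $r$ blocks $\diag(1,-1)$ and a last block $I_j$. Identify $\R^{N\times N}$ with $\R^{N^2}$ and define
\[
\A U=\sqrt{\beta'}\Big(U-\frac{\ip UW}NW\Big),\qquad\beta'=\frac{2N}{2N-k}\leq\frac32 .
\]
On matrices of unit Frobenius norm and rank at most $\ell\leq N$, the quantity $\ip UW^2$ has minimum $0$ and maximum $\ell$. Hence $\delta_k=k/(2N-k)$ and $\alpha=\gamma=2j/(2N-k)$. With $u=j/r\leq1/2$ we have $\gamma\geq j/N\geq2u/5$.

To prove (a), let $M(y)$ be block diagonal with $r$ blocks
\[
\begin{pmatrix}1+y&1\\1&1-y\end{pmatrix}
\]
and last block $(y-4u)I_j$. Then $M(y)=M(0)+yW$, and each $2\times2$ block has eigenvalues $1\pm\sqrt{1+y^2}$. Put
\[
I'=\diag(I_{2r},0),\qquad\kappa=\sqrt{1+16u^2}-1\leq8u^2,\qquad X=M(4u)+\kappa I',\qquad b=\A M(0).
\]
The matrix $X$ has rank $r$, and $\|X\|_F\geq2\sqrt r$. Since $\ip{I'}W=0$, the noise $z=-\kappa\A I'$ satisfies
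\[
0<\|z\|_2=\kappa\sqrt{2r\beta'}\leq10u^2\sqrt{2r}.
\]
It suffices to show that $\|X^*-X\|_F\geq2u\sqrt{2r}$, because the ratio of error to noise is then at least $1/(5u)\geq1/(13\gamma)$. This is clear if $X^*=0$, so assume that $X^*\neq0$.

The function
\[
g(M)=\min\big\{\|M-\Delta\|_*:\ \|\Delta\|_F\leq\epsilon/\sqrt{\beta'}\big\}
\]
is convex and invariant under orthogonal multiplication on either side, and $g(0)=0$. Write $X^*=M(y)-\Delta$ with $\Delta\perp W$. Feasibility gives $\|\Delta\|_F\leq\epsilon/\sqrt{\beta'}$. Conversely, every $M(y')-\Delta'$ with $\|\Delta'\|_F\leq\epsilon/\sqrt{\beta'}$ is feasible. Therefore
\begin{equation}\label{opt}
0<\|X^*\|_*=g(M(y))\leq g(M(2u)).
\end{equation}

Suppose that $y>2u$. The singular values of $M(y)$ form three groups: $\sqrt{1+y^2}+1$ and $\sqrt{1+y^2}-1$, each $r$ times, and $|y-4u|$, $j$ times. At the parameter $2u$ the first group is the largest. On $[2u,\infty)$ the slope of $\sqrt{1+y^2}$ exceeds $u$. So when the parameter increases from $2u$ to $y$, each member of the first two groups gains more than $u(y-2u)$. The third group loses at most $j(y-2u)=ru(y-2u)$ in total.

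It follows that $\|M(2u)^{(\ell)}\|_*<\|M(y)^{(\ell)}\|_*$ for $1\leq\ell\leq N$. Hence $\sigma(M(2u))$ is weakly majorized by $\lambda\sigma(M(y))$ for some $\lambda\in(0,1)$. It thus lies in the convex hull of the signed permutations of $\lambda\sigma(M(y))$ \cite{Bhatia}. This gives $g(M(2u))\leq g(\lambda M(y))\leq\lambda g(M(y))$, contradicting (\ref{opt}). So $y\leq2u$, and
\[
\|X^*-X\|_F\geq\frac{|\ip{X^*-X}W|}{\sqrt N}=(4u-y)\sqrt N\geq2u\sqrt{2r}.
\]

To prove (b), take $X_1=W^{(r)}$ and $X_2=-W^{(r)}_c$. They have the same measurements, their distance is $\sqrt N$, and their nuclear norm tails beyond rank $r$ are $0$ and $j$. Hence $\sqrt N\leq Kj/\sqrt r$, and $K\geq\sqrt2/u\geq1/(2\gamma)$.
\end{proof}

\section{Conclusion}\label{sec.6}

For $t<4/3$, nuclear norm minimization has the optimal RIP threshold but not the optimal error near that threshold. For every order $tr\geq3$ in this range, our algorithm matches the worst-case accuracy of rank minimization up to a constant factor, for each admissible map and without knowing the noise level.

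The proof needs $\xi>1/2$ in Lemma \ref{le.core}. For this reason it does not cover $tr=2$, and its constants deteriorate as $t\to4/3$. The step size was chosen for the proof, and we have not tested the algorithm numerically. For Gaussian noise, we do not know whether the joint dependence on $r$, $n$ and $\alpha$ in (\ref{gauss}) is optimal.

\end{document}
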